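\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title[How Smooth Is a Sorted Effect Curve?]{How Smooth Is a Sorted Effect Curve?\\ Two Covariates versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

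\begin{document}

\begin{abstract}
A sorted effect curve lists the values of a partial effect function in increasing order. Critical points of the effect can put kinks in the curve. We ask whether its slope nevertheless has bounded variation away from the extreme percentiles. We assume that the covariates have a Lipschitz density, positive exactly on a bounded connected set, and that the effect has no critical points on the boundary of this set. Interior critical points are unrestricted. With two covariates, the answer is yes if the effect has four bounded derivatives. It is not enough that the fourth derivatives lie in $L^q$ for every finite $q$. With three or more covariates, the answer is no even for infinitely differentiable effects.

We also measure fractional smoothness of the curve in $L^1$. With two covariates, sorting turns H\"older smoothness $k\in(2,4]$ into smoothness $k/2$, and this exponent is sharp. With $d<k$ covariates and a smooth density, at least $2k/(k+d)$ derivatives survive. When the effect is known and the covariates are sampled, the bounded variation results determine when the empirical curve has integrated bias of order $1/n$.

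\medskip\noindent\emph{Keywords}: Sorting, Sorted Effect, Rearrangement, Critical Value, Bounded Variation, Period Function, Bias.
\end{abstract}

\maketitle

\section{Introduction}

In a nonlinear or interactive model, the partial effect (PE) of a treatment is a function $\Delta(x)$ of the covariates $x\in\RR^d$. Chernozhukov, Fern\'andez-Val and Luo (2018), henceforth CFL, proposed to display it through the sorted partial effect (SPE) function
\[
\Delta^*(u)=u\text{-quantile of }\Delta(X),\qquad X\sim\mu .
\]
Let $\mu$ have density $m$. CFL showed that at a regular value $\delta=\Delta^*(u)$ with $p(\delta)>0$ the slope of this curve is
\begin{equation}\label{eq:slope}
\partial_u\Delta^*(u)=\frac1{p(\delta)},\qquad p(\delta)=\int_{\{\Delta=\delta\}}\frac{m}{|\nabla\Delta|}\,d\mathrm{Vol}.
\end{equation}
At a critical value the slope can jump. One of their simulation designs has $\Delta(x)=x^3-3x$, whose two critical points produce two kinks. Their theory sets such values aside. A smooth PE, however, can have uncountably many of them.

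In this paper we ask how much smoothness survives sorting when no critical value is set aside. The kinks rule out a continuous slope. The natural substitute is a slope of \emph{bounded variation}, which means that the kinks and the smooth bending between them add up to a finite amount. This property has a statistical meaning. If $\Delta$ is known and $\mu$ is replaced by the empirical distribution of $n$ draws, it is equivalent to an integrated bias of order $1/n$.

The answer depends on the number of covariates. Suppose that $m$ is Lipschitz, that $\{m>0\}$ is bounded and connected, and that $\Delta$ has no critical point on the boundary of this set. Consider a compact range of percentiles in $(0,1)$.
\begin{itemize}
\item For $d=2$, the slope has bounded variation whenever $\Delta$ has four bounded derivatives. Degenerate critical points, curves of critical points and flat regions are all allowed.
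\item For $d=2$, this can fail when the fourth derivatives only belong to every $L^q$, $q<\infty$.
\item For $d\ge3$, it can fail for $\Delta\in C^\infty$.
\end{itemize}
We also find the exact fractional smoothness of the curve in the plane when $\Delta$ has between two and four derivatives. In higher dimensions we bound this smoothness from both sides, but do not determine it.

The main work is the positive result in the plane. The density $p$ need not have bounded variation, since it is unbounded near every saddle value, so the argument must use the reciprocal in \eqref{eq:slope}. We view $p(\delta)$ as a sum of weighted periods of the Hamiltonian flow of $\Delta$. We then bound the total variation of the reciprocal periods over all families of closed orbits. The bound does not depend on the number of interior critical points or on how close to degenerate they are.

\head{Related technical literature:} The closest result is due to Cianchi (2000). He showed that in one variable, under Lebesgue measure, rearrangement preserves the property of having a derivative of bounded variation. For several variables, Cianchi (2004) gave a second-order substitute for the P\'olya--Szeg\H{o} principle aimed at Sobolev inequalities. We know of no earlier bound on the variation of the slope for general smooth functions of two variables. Almgren and Lieb (1989) found that critical values govern the continuity of rearrangement in first-order Sobolev spaces, and Yomdin (1983) bounded the size of the set of critical values. Barza and Lind (2026) give recent one-dimensional rearrangement inequalities for variation norms. In statistics, Chernozhukov, Fern\'andez-Val and Galichon (2010), Chen and Gao (2025), Munch and Gerds (2026), and Dette, Kroll and Volgushev (2026) study estimators of sorted curves and level set probabilities. Our question concerns the population curve.

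We borrow several tools. The decomposition into cells on which one derivative dominates, followed by the splitting of a square, is that of Fefferman and Phong (1978). The staircases in the counterexamples go back to Whitney (1935). One example exploits the instability of real singularities discovered by Varchenko (1976). The use of o-minimality to count monotone pieces of sublevel volumes follows Basu, Guo, Zhang and Zorin-Kranich (2021). The link with bias is a dual form of the saturation theory of Kantorovich polynomials (Maier, 1978).

\head{Organization of the paper:} Section \ref{sec:objects} defines the objects, gives examples, and previews the consequence for bias. Section \ref{sec:theory} states the assumptions and theorems. Appendix \ref{app:key} contains the two key estimates for planar level curves. Appendix \ref{app:pos} proves the positive results, and Appendix \ref{app:neg} constructs the counterexamples.

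\section{Sorted Effects and Their Slope}\label{sec:objects}

\subsection{Objects of Interest}
For a function $f$, write $f^*(u)=\inf\{\delta:\mu(f\le\delta)\ge u\}$. Throughout, $\UU$ denotes a compact subinterval of $(0,1)$ with nonempty interior.

\begin{definition}[Variation of the slope]
Let $V_\UU(f)$ be the total variation of the distribution $(f^*)''$ on the interior of $\UU$. It is infinite if this distribution is not a finite measure. For small $h>0$, let
\[
\omega_\UU(f,h)=\int_\UU|f^*(u+h)-2f^*(u)+f^*(u-h)|\,du .
\]
\end{definition}

If $V_\UU(\Delta)<\infty$, then inside $\UU$ the SPE is a difference of convex functions. It has one-sided derivatives everywhere, and the sizes of its kinks are summable. A bound $\omega_\UU(\Delta,h)=O(h^s)$ with $s<2$ expresses smoothness of order $s$ in the Besov scale $B^s_{1,\infty}$. We use two elementary facts:
\begin{equation}\label{eq:facts}
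\|f^*-g^*\|_\infty\le\|f-g\|_\infty,\qquad \omega_\UU(f,h)\le h^2V_{\UU'}(f),
\end{equation}
where $\UU'$ contains the $h$-neighborhood of $\UU$. The first implies that $V_\UU$ is lower semicontinuous under uniform convergence.

The following informal examples explain the thresholds.

\begin{example}[Two covariates]
At a nondegenerate extremum $p$ jumps. At a saddle it diverges logarithmically, so the slope falls to zero. A bump of width $r$ in a function with $k$ bounded derivatives can have height $r^k$. It occupies mass $r^2$, so it contributes a slope of order $r^{k-2}$. There is room for $r^{-2}$ bumps. If their levels are kept apart, the variation is of order $r^{k-4}$. This suggests the threshold $k=4$, but leaves open whether contributions from different scales can be summed there. \qed
\end{example}

\begin{example}[Three covariates]
Let $\Delta(x)=x_1x_2+g(x_3)$, where $g$ is a smooth staircase. Each flat step of $g$, however short, produces a level at which $p$ is infinite. Between these levels $p$ is only logarithmically large. The slope therefore rises and returns to zero once per step, and smoothness does not limit the number of steps. \qed
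\end{example}

\subsection{Bias of the Empirical SPE}
Let $X_1,\dots,X_n$ be independent draws from $\mu$, and let $\widehat\Delta^*(u)$ be the $\lceil nu\rceil$th smallest of the $\Delta(X_i)$. This is the estimator of CFL when the PE is known. Its integrated bias is
\[
B_n(\UU)=\int_\UU|\Ep\widehat\Delta^*(u)-\Delta^*(u)|\,du .
\]
The next result uses conditions {\sf S}.1 and {\sf S}.2 of Section \ref{sec:theory}.

\begin{corollary}[Order of the bias]\label{cor:bias}
Under {\sf S}.1, $B_n(\UU)=O(1/n)$ for every $\UU$ if and only if $V_\UU(\Delta)<\infty$ for every $\UU$. Under {\sf S}.1 and {\sf S}.2, the bias therefore has this order when $d=2$ and $\Delta$ has four bounded derivatives. For each $d\ge3$ it fails to have this order for some $\Delta\in C^\infty$ satisfying {\sf S}.2.
\end{corollary}

The corollary does not cover the additional bias from estimating $\Delta$.

\section{Detailed Regularity Theory}\label{sec:theory}

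For real $k>1$, let $\HH^k$ be the class of functions on $\RR^d$ with bounded derivatives up to order $\lceil k\rceil-1$, the last of which are H\"older with exponent $k-\lceil k\rceil+1$. Thus $\HH^4=W^{4,\infty}$. We make two assumptions.

\medskip
{\sf S}.1. The distribution $\mu$ has a Lipschitz density $m$ on $\RR^d$. The set $\XX=\{m>0\}$ is bounded and connected. The function $\Delta$ is continuously differentiable.

\smallskip
{\sf S}.2. The gradient of $\Delta$ does not vanish on the boundary of $\XX$.
\medskip

As in CFL, the density vanishes on the boundary. Nothing is assumed about critical points inside $\XX$.

\subsection{Bounded Variation of the Slope}

\begin{theorem}[Two covariates]\label{thm:plane}
Let $d=2$ and suppose that {\sf S}.1 and {\sf S}.2 hold. Then, for every $\UU$:

(a) If $\Delta\in\HH^4$, then $V_\UU(\Delta)<\infty$.

(b) If $\Delta\in\HH^k$ with $2<k\le4$, then $\omega_\UU(\Delta,h)=O(h^{k/2})$.
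\end{theorem}

The same proof gives a planar counterpart of Cianchi's theorem for the classical rearrangement.

\begin{theorem}[Lebesgue measure]\label{thm:leb}
Let $g\in\H H^4$ be a nonnegative function on $\RR^2$ that vanishes outside a disc $B$. The derivative of its decreasing rearrangement has total variation on $(0,\infty)$ at most $C\,|B|\,\|D^4g\|_\infty$, where $C$ is an absolute constant.
\end{theorem}

Neither the smoothness nor the dimension in Theorem \ref{thm:plane}(a) can be relaxed.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix any $\mu$ as in {\sf S}.1. There are an interval $\UU$ and a PE $\Delta$ satisfying {\sf S}.2 such that $V_\UU(\Delta)=\infty$ and

(a) if $d=2$, then $\Delta\in W^{4,q}$ for every $q<\infty$;

(b) if $d\ge3$, then $\Delta\in C^\infty$.
\end{theorem}

\begin{remark}[Polynomial effects]
The PE in (b) is a limit of polynomials on $\XX$, together with all its derivatives. By lower semicontinuity, the variation of the slope along these polynomials tends to infinity. So for $d\ge3$, bounds on derivatives do not control it even within polynomial specifications. \qed
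\end{remark}

\subsection{Fractional Smoothness}
Let $s(k,d)$ be the supremum of the $s\le2$ with the following property: $\omega_\UU(\Delta,h)=O(h^s)$ for every $\UU$, whenever $\Delta\in\HH^k$, $m\in C^\infty$, and {\sf S}.1 and {\sf S}.2 hold.

\begin{theorem}[Smoothness that survives sorting]\label{thm:frac}
Let $k>d\ge2$. Then:

(a) $2k/(k+d)\le s(k,d)\le\min(k/d,2)$.

(b) $s(k,2)=\min(k/2,2)$.

(c) $s(k,3)<2$ if $k<12$, and $s(k,4)<2$ if $k<84$.

(d) $s(k,d)\le2-(d-4)/k$ if $d\ge5$ and $k\ge2d$.
\end{theorem}

\begin{remark}[What remains open]
By (a), if $\Delta$ and $m$ are infinitely differentiable, the SPE has every order of smoothness below two. The failure in Theorem \ref{thm:sharp}(b) is then only at the endpoint. To reach all orders below two with finite $k$, one needs $k\ge4$, $12$ and $84$ for $d=2$, $3$ and $4$, and no finite $k$ is enough for $d\ge5$. We do not know whether $12$ and $84$ are sufficient. \qed
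\end{remark}

\appendix

\section{Key Mathematical Results: Periods of Planar Level Curves}\label{app:key}

\subsection{Notation and Statements}
A \emph{Morse function} is a smooth function whose critical points are nondegenerate. Let $F$ be Morse on an open set $U\subset\RR^2$. For a regular point $x$, let
\[
\tau_U(x)=\int\frac{ds}{|\nabla F|}\in(0,\infty],
\]
where the integral is over the maximal regular level curve in $U$ through $x$. This is the time that the Hamiltonian flow of $F$ takes to traverse the curve once. For a Lipschitz function $\chi$ with compact support in $U$, define the \emph{cost}
\[
\CC(F,\chi,U)=\inf_\vv\int_U\frac{|\dv\vv|}{\tau_U^2}\,dx .
\]
The infimum is over vector fields $\vv$ on the regular set that are locally Lipschitz, vanish outside a compact subset of $U$, and satisfy $\vv\cdot\nabla F=\chi$.

We call $(F,\chi,U)$ \emph{$M$-bounded} if the derivatives of $F$ of orders one to four are bounded by $M$, if $|\chi|+|\nabla\chi|\le M$, and if $\supp\chi$ has diameter at most $M$ and distance at least $1/M$ from the complement of $U$.

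\begin{lemma}[Bound on the cost]\label{lem:cost}
The cost of an $M$-bounded triple is at most a constant that depends only on $M$.
\end{lemma}

Next let $f$ be a Morse function on $\RR^2$ that takes distinct values at its critical points and equals $|x|^2$ outside a bounded set. Let $m\ge0$ be Lipschitz with compact support. Each component $\gamma$ of a regular level set is a closed curve. Put
\[
T(\gamma)=\oint_\gamma\frac{m\,ds}{|\nabla f|},\qquad p(\delta)=\sum_{\gamma\subset\{f=\delta\}}T(\gamma),
\]
and regard $T$ as a function on the plane that is constant on each $\gamma$.

\begin{lemma}[From periods to variation]\label{lem:tree}
Let $\vv$ be locally Lipschitz on the regular set, with $\vv\cdot\nabla f=m$. Let $A=\int|\dv\vv|(1+T)^{-2}dx$, and let $N$ be the number of critical points at which $m=0$. The variation of $1/(1+p)$ over the regular values is at most $C(A+N+1)$, where $C$ is an absolute constant.
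\end{lemma}

\subsection{Tools for Lemma \ref{lem:cost}}
Until the end of its proof, constants in $\lesssim$ and $\asymp$ depend only on $M$, and ``bounded'' means bounded by such a constant. We fix a smooth radial cutoff $0\le\theta\le1$ that equals one for $|x|\le1$ and zero for $|x|\ge2$.

\head{Subadditivity.} If $\chi=\sum_i\chi_i$ is a finite sum with $\supp\chi_i\subset U_i\subset U$, then $\CC(F,\chi,U)\le\sum_i\CC(F,\chi_i,U_i)$. Indeed, fields add and $\tau_{U_i}\le\tau_U$.

In particular, we may \emph{localize}: we may assume that $\chi$ is supported in a disc of radius $r_0$, where $r_0$ is as small as we wish in terms of $M$. On such a disc, for each $j\le3$, either $|D^jF|\ge r_0$ throughout or $|D^jF|\le Cr_0$ throughout. So once the case $|D^jF|\gtrsim1$ has been settled, we may assume that $|D^jF|$ is as small as we wish on the disc.

\head{Change of variables.} Let $\phi:U'\to U$ be a diffeomorphism with absolute Jacobian $J$, and let $F\circ\phi=\mathrm{const}+EG$ with $E\ne0$. Then
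\begin{equation}\label{eq:change}
\CC(F,\chi,U)\le|E|\,(\inf J)^{-2}\,\CC\big(G,J\,(\chi\circ\phi),U'\big).
\end{equation}
To see this, take a field $\vv'$ for the right side and define $\vv\circ\phi=D\phi\,\vv'/(EJ)$. Then $\vv\cdot\nabla F=\chi$, $(\dv\vv)\circ\phi=\dv\vv'/(EJ)$, and $\tau_U\circ\phi\ge(\inf J)\tau_{U'}/|E|$. For affine $\phi$ the bound becomes $(|E|/J)\,\CC(G,\chi\circ\phi,U')$.

\head{Splitting a square.} Use coordinates $(x,y)$. Suppose that at some point $|F_{xx}|\gtrsim1$ and $|F_x|$ is small enough. On a neighborhood of fixed size, $F_x$ vanishes on a graph $x=\xi(y)$, and
\begin{equation}\label{eq:split}
F=g(y)\pm z^2,\qquad z=(x-\xi)\Big|\int_0^1(1-t)F_{xx}\big(\xi+t(x-\xi),y\big)dt\Big|^{1/2},
\end{equation}
where $g(y)=F(\xi(y),y)$. The function $\xi$ has three bounded derivatives. Since $z_x\asymp1$, the map $(x,y)\mapsto(z,y)$ and its inverse have two bounded derivatives. Since $g'=F_y(\xi(y),y)$, the function $g$ retains four bounded derivatives. Thus \eqref{eq:change} turns a localized bounded triple into a bounded triple with function $z^2\pm g(y)$.

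\head{Cells.} Let $k\in\{3,4\}$, and let $G$ be a Morse function of one or two variables with bounded derivatives of orders one to four. Its \emph{scale function of order $k$} is
\[
\rho=\max_{1\le j<k}|D^jG|^{1/(k-j)} .
\]
It is positive and bounded. Where the maximum is attained at $j$, we have $|D^{j+1}G|\lesssim\rho^{k-j-1}$. Hence $|\nabla\rho|\lesssim1$ almost everywhere.

Let $K$ be a compact set at distance $\gtrsim1$ from the boundary of the domain, and let $c$ be small. Whitney's covering lemma (H\"ormander, 1990, Section 1.4) covers $K$ by finitely many balls $B(x_i,c\rho_i)$, with $x_i\in K$ and $\rho_i=\rho(x_i)$. Their fourfold dilates, the \emph{cells}, lie in the domain, have bounded overlap, and satisfy $\rho\asymp\rho_i$. There are functions $\eta_i$, supported in the twofold dilates, with $0\le\eta_i\le1$, $|\nabla\eta_i|\lesssim1/\rho_i$ and $\sum\eta_i=1$ on $K$. On $B(0,4c)$, the rescaled function
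\[
G_i(x)=\rho_i^{-k}\{G(x_i+\rho_ix)-G(x_i)\}
\]
has bounded derivatives of orders one to four, and
\begin{equation}\label{eq:cell}
|D^jG_i|\ge1/2\ \text{ on }B(0,4c)\ \text{ for some }1\le j<k .
\end{equation}

The last tool controls the long level curves that run past many cells. Estimating them cell by cell would lose a logarithm.

\begin{lemma}[Summing over scales]\label{lem:scales}
Let $I$ be an interval with $|I|\asymp1$, and let $\rho>0$ satisfy $\rho+|\rho'|\lesssim1$ on $I$. Let $k\in\{3,4\}$, $j\in\{2,3\}$ and $\Phi'=\rho^{k-1}$. Let $\ell(y,e)$ be the length of $\{y'\in I:|\Phi(y')-\Phi(y)|\le e\}$. For any constant $c>0$,
\[
\int_I\int_{\rho(y)^k\lesssim|z|^j\lesssim1}\frac{|z|^{j-2}}{\ell(y,c|z|^j)^2}\,dz\,dy\ \lesssim\ 1+\int_I\rho^{\,k(1-1/j)-2}\,dy .
\]
\end{lemma}

\begin{proof}
Put $e=c|z|^j$ and $\alpha=1-1/j$. The left side is a constant times
\[
\int_{0<e\lesssim1}e^{\alpha-1}\int_{\{\rho^k\lesssim e\}}\ell(y,e)^{-2}\,dy\,de .
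\]
If $e\ge|\Phi(I)|$, then $\ell=|I|$, and these $e$ contribute $O(1)$. For smaller $e$, divide $I$ into intervals $J$ on which $\Phi$ increases by between $e/2$ and $e$. We have $\ell\ge|J|$ on $J$, so by Cauchy--Schwarz
\[
\int_J\ell^{-2}\,dy\le\frac1{|J|}\le\frac4{e^2}\int_J\rho^{2k-2}\,dy .
\]
Since $|(\rho^k)'|\lesssim\Phi'$, any $J$ that meets $\{\rho^k\lesssim e\}$ satisfies $\rho^k\lesssim e$ throughout. The remaining $e$ therefore contribute at most a constant times
\[
\int_I\rho^{2k-2}\int_{e\gtrsim\rho^k}e^{\alpha-3}\,de\,dy\lesssim\int_I\rho^{\alpha k-2}\,dy .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:cost}}
Each step proves the lemma, for every $M$, under the additional hypothesis in its heading. Lower bounds in the headings are assumed on $\supp\chi$.

\head{Step 1: $|\nabla F|\gtrsim1$.} Take $\vv=\chi\nabla F/|\nabla F|^2$. Its divergence is bounded. The level curve through a point of $\supp\chi$ has length $\gtrsim1$, so $\tau_U\gtrsim1$.

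\head{Step 2: $F=x^2+g(y)$ with $|g''|\gtrsim1$.} Localize, use Step 1, and apply \eqref{eq:split} in the variable $y$. We may then assume that $F=x^2\pm y^2$ on a disc $\{r<r_1\}$, where $r^2=x^2+y^2$ and $r_1\asymp1$, and that $\chi$ is supported in $\{r\le r_1/2\}$. Take $\vv=\chi\,(x,\pm y)/(2r^2)$.

With the plus sign, $(x,y)/r^2$ is divergence free, so $|\dv\vv|\lesssim1/r$. Also $\tau_U=\pi$. With the minus sign, $|\dv\vv|\lesssim r^{-2}$. Every regular level curve reaches the boundary of the disc, and the flow has speed $2r$, so $\tau_U\ge\frac12\log(r_1/r)$. In both cases the integral is bounded.

\head{Step 3: $F=x^2+g(y)$.} After localizing and using Step 1, take $U=(-r_1,r_1)\times I$, with $r_1\asymp|I|\asymp1$ and $|x|\le r_1/4$ on $\supp\chi$. We argue twice: first with $k=3$ under the hypothesis $|g'''|\gtrsim1$ on $I$, and then with $k=4$ in general. Let $\rho(y)$ be the scale function of $g$ of order $k$. For small $c$, put
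\[
\chi_1=\chi\,\theta\big(x/(c\rho^{k/2})\big),\qquad\chi_2=\chi-\chi_1 .
\]

Split $\chi_1$ by the functions $\eta_i(y)$, and rescale each piece by $(x,y)\mapsto(\rho_i^{k/2}x,\ y_i+\rho_iy)$, with $E=\rho_i^k$. This gives bounded triples with functions $x^2+g_i(y)$. By \eqref{eq:cell}, their costs are bounded by Steps 1 and 2 when $k=3$. When $k=4$, they are bounded by those steps and the case $k=3$. By \eqref{eq:change},
\[
\CC(F,\chi_1,U)\lesssim\sum_i\rho_i^{k/2-1}\lesssim\int_I\rho^{k/2-2}\,dy .
\]

On $\supp\chi_2$ we have $x^2\gtrsim\rho^k$. Take $\vv=(\chi_2/(2x),0)$, so that $|\dv\vv|\lesssim x^{-2}$. Let $\Phi'=\rho^{k-1}$, and note that $|g'|\le\Phi'$. Over the interval $\{y'\in I:|\Phi(y')-\Phi(y)|\le x^2/2\}$, the level curve through $(x,y)$ is a graph on which $|F_x|\asymp|x|$. Along a graph, $ds/|\nabla F|=dy/|F_x|$. Therefore
\[
\tau_U(x,y)\gtrsim\ell(y,x^2/2)/|x| .
\]
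Lemma \ref{lem:scales} with $j=2$ gives $\CC(F,\chi_2,U)\lesssim1+\int_I\rho^{k/2-2}$.

For $k=3$ we have $\rho\ge|g''|\gtrsim|y-y_0|$, where $y_0$ minimizes $|g''|$ on the closure of $I$. So $\int_I\rho^{-1/2}$ is bounded. For $k=4$ the integrand equals one.

\head{Step 4: $|D^2F|\gtrsim1$.} Localize and rotate so that $|F_{xx}|\gtrsim1$. By Step 1 we may assume that the gradient is small. Then \eqref{eq:split} reduces the claim to Step 3.

\head{Step 5: $|D^3F|\gtrsim1$.} By polarization, some pure third derivative is $\gtrsim1$. After localizing and rotating, $F_{xxx}\asymp1$ on a neighborhood of fixed size. By Step 4 we may assume that $D^2F$ is small on $\supp\chi$. Then $F_{xx}$ vanishes on a graph $x=\xi(y)$, $y\in I$, with $|\xi'|\lesssim1$ and $|I|\asymp1$. Put $z=x-\xi(y)$. We may take $U=\{|z|<r_1,\ y\in I\}$, with $|z|/r_1$ as small as we wish on $\supp\chi$.

Let $\rho$ be the scale function of $F$ of order three. Put $\rho_0(y)=\rho(\xi(y),y)$ and $g(y)=F(\xi(y),y)$. Then $|g'|\lesssim\rho_0^2$, and Taylor's formula gives
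\begin{equation}\label{eq:cubic}
F=g(y)+a(y)z+bz^3,\qquad F_x=a(y)+b'z^2,\qquad|F_{xx}|\asymp|z|,
\end{equation}
where $|a|\le\rho_0^2$ and the functions $b,b'$ are $\asymp1$. Since $\rho$ is Lipschitz and $\rho\ge|F_{xx}|$, we also have $\rho\asymp\rho_0+|z|$. For a large constant $\Lambda$, put
\[
\chi_1=\chi\,\theta\big(z/(\Lambda\rho_0)\big),\qquad\chi_2=\chi-\chi_1 .
\]

Cover $\supp\chi_1$ by the cells of $\rho$. They lie in $\{|z|\lesssim\rho_0\}$, and on the $i$th cell $|\nabla\chi_1|\lesssim1/\rho_i$. After rescaling, with $E=\rho_i^3$ and $J=\rho_i^2$, each piece falls under Step 1 or Step 4. Hence
\[
\CC(F,\chi_1,U)\lesssim\sum_i\rho_i\lesssim\int_I\int_{|z|\lesssim\rho_0}\frac{dz\,dy}{\rho_0}\lesssim1 .
\]

On $\supp\chi_2$ we have $|z|\ge\Lambda\rho_0$, so $F_x\asymp z^2$. Take $\vv=(\chi_2/F_x,0)$, so that $|\dv\vv|\lesssim|z|^{-3}$. Fix $(x,y)\in\supp\chi_2$, and let $\Phi'=\rho_0^2$. If $|\Phi(y')-\Phi(y)|\le c|z|^3$, then
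\[
|g(y')-g(y)|+\rho_0(y')^3\le C(c+\Lambda^{-3})|z|^3,
\]
with $C$ independent of $c$ and $\Lambda$. Choose $c_1<1$ small and $C_1>1$ large in terms of the bounds on $b$. Then choose $c$ small and $\Lambda$ large. By \eqref{eq:cubic}, on the segment
\[
\{(\xi(y')+tz,\ y'):c_1\le t\le C_1\}\subset U
\]
we have $F_x\asymp z^2$, and $F-F(x,y)$ changes sign. The level curve through $(x,y)$ therefore continues as a graph over all these $y'$, and
\[
\tau_U(x,y)\gtrsim\ell(y,c|z|^3)/z^2 .
\]
Lemma \ref{lem:scales} with $j=k=3$ gives $\CC(F,\chi_2,U)\lesssim1$.

\head{Step 6: the general case.} Cover $\supp\chi$ by the cells of the scale function of $F$ of order four. By \eqref{eq:cell}, each rescaled piece falls under Step 1, 4 or 5. Here $E=\rho_i^4$ and $J=\rho_i^2$, so the cost is $\lesssim\sum_i\rho_i^2$. This sum is bounded, because the cells have bounded overlap and lie in a set of bounded area. \qed

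\subsection{Proof of Lemma \ref{lem:tree}}
Assume that $A<\infty$. The components of the level sets of $f$ form its Reeb graph. This is a finite connected graph with one unbounded edge. Extrema are vertices of degree one, and saddles are vertices of degree three. Each edge is a family of closed curves parametrized by the level.

The flux of $\vv$ through $\gamma$ is $T(\gamma)$. By the divergence theorem and the coarea formula, $T$ is locally Lipschitz along each edge, with $T'=\oint\dv\vv\,ds/|\nabla f|$ almost everywhere. Put $w=1/(1+T)$. The variations of $w$ along the edges then sum to at most $A$. Since
\[
\frac{|p'|}{(1+p)^2}\le\sum_\gamma\frac{|T'|}{(1+T)^2},
\]
the variations of $1/(1+p)$ between consecutive critical values also sum to at most $A$.

It remains to bound the jumps. Call a saddle \emph{good} if $m>0$ there. Along all three edges at a good saddle, $T\to\infty$ and $w\to0$. Let $S$ be the sum of the limits of $w$ at the ends of all edges. An edge with a good end contributes at most its variation. Any other edge either meets one of the at most $N$ remaining saddles, or is the whole graph. Thus $S\le A+6N+2$.

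Let $\underline w(\delta)$ be the minimum of $w$ at level $\delta$, and let it equal one if the level is empty. Deleting the saddles that are not good leaves at most $3N+1$ connected pieces, to each of which $w$ extends continuously. Let $\nu(\lambda)$ count the points inside edges at which $w=\lambda$. By Banach's indicatrix theorem, $\int\nu\le A$. For all but finitely many $\lambda\in(0,1)$, a component of $\{w<\lambda\}$ is either a whole piece or has one of these points on its boundary. The levels of each component form an interval. Hence, on the regular values, $\{\underline w<\lambda\}$ is a union of at most $2\nu(\lambda)+3N+1$ intervals. Integrating over $\lambda$ shows that $\underline w$ has variation at most $4A+6N+2$.

Now $0\le1/(1+p)\le\underline w$. At a critical value $\delta$, one of the limits $\underline w(\delta\pm)$ is at most a limit of $w$ at the corresponding vertex. So the jump of $1/(1+p)$ at $\delta$ is at most that limit plus the jump of $\underline w$. The jumps therefore sum to at most $S+4A+6N+2$. \qed

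\section{Proofs of the Positive Results}\label{app:pos}

We first record a standard consequence of the isoperimetric inequality.

\begin{lemma}[Bounded slope]\label{lem:lip}
Let $\mu$ be as in {\sf S}.1, and let $f$ be Lipschitz on $\XX$ with constant $L$. Then $f^*$ is Lipschitz on $\UU$ with constant $CL$. The same $C$ serves for all probability densities that are uniformly close enough to $m$.
\end{lemma}

\begin{proof}
We may take $\UU=[u_0,1-u_0]$. Choose a smooth connected domain $\Omega$, with closure in $\XX$, such that $\mu(\Omega)>1-u_0/2$. If $f^*(u_0)<\delta<f^*(1-u_0)$, then $\{f\le\delta\}$ and $\{f>\delta\}$ both have mass at least $u_0/2$ in $\Omega$. By the relative isoperimetric inequality, their perimeter in $\Omega$ is bounded below. Since $m$ is bounded below on $\Omega$, the coarea formula gives, for $u<u'$ in $\UU$,
\[
u'-u\ \ge\ \mu\{f^*(u)<f<f^*(u')\}\ \ge\ c\,\{f^*(u')-f^*(u)\}/L .\qedhere
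\]
\end{proof}

Suppose in addition that $f(X)$ has a density $p$ that is continuous off a finite set. By the lemma, $p\gtrsim1/L$ on $f^*(\UU)$. Hence
\begin{equation}\label{eq:recip}
V_\UU(f)\le C(L)\cdot\big\{\text{variation of }1/(1+p)\big\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Modify $\Delta$ away from $\overline\XX$ so that it equals $|x|^2$ for large $|x|$. By {\sf S}.2, its critical points outside $\XX$ form a compact set disjoint from $\overline\XX$. Add a small linear function times a cutoff that equals one near this set and is compactly supported away from $\overline\XX$. By Sard's theorem for the $C^1$ map $\nabla\Delta$, we can thereby make all critical points outside $\XX$ nondegenerate. None of this changes $\Delta^*$.

Convolve $\Delta$ at scale $r$ with a smooth compactly supported kernel of integral one whose moments of orders one to three vanish. Then make an arbitrarily small compactly supported perturbation, to obtain a Morse function $f_r$ with distinct critical values. On bounded sets, as $r\to0$,
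\[
\|f_r-\Delta\|_\infty\lesssim r^k,\qquad\|f_r\|_{C^4}\lesssim r^{k-4},\qquad f_r\to\Delta\ \text{ in }C^2 .
\]
In particular, the number of critical points of $f_r$ outside $\XX$ stays bounded.

By {\sf S}.2 we can write $m=m_0+m_1$, with both terms Lipschitz, so that $m_0$ is supported in an open set $U$ with closure in $\XX$, and $|\nabla f_r|\gtrsim1$ on $\supp m_1$ for small $r$. The field $m_1\nabla f_r/|\nabla f_r|^2$ has bounded divergence. Lemma \ref{lem:cost} and \eqref{eq:change}, with $E=r^{k-4}$, give $\CC(f_r,m_0,U)\lesssim r^{k-4}$. On $U$ we have $T\ge(\inf_Um)\,\tau_U$. The sum of the two fields therefore has $A\lesssim r^{k-4}$ in Lemma \ref{lem:tree}. By \eqref{eq:recip},
\[
V_\UU(f_r)\lesssim r^{k-4}\quad\text{for every }\UU .
\]
For $k=4$, lower semicontinuity proves (a). In general, \eqref{eq:facts} gives $\omega_\UU(\Delta,h)\lesssim r^k+h^2r^{k-4}$, and $r=h^{1/2}$ proves (b).
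\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:leb}]
By scaling, let $B$ be the unit disc and $\|D^4g\|_\infty=1$. The lower derivatives of $g$ are then bounded. Fix a smooth radial function $H$ that vanishes on $B$, has positive radial derivative for $|x|>1$, and equals $|x|^2$ for $|x|\ge2$. Let $m(x)=\theta(x/3)$.

Approximate $H-g$ by Morse functions $f_r$ as above. The preceding proof bounds the variation of $1/(1+p)$ by an absolute constant for small $r$. Along the Hamiltonian flow, the direction of $\nabla f_r$ turns at rate at most $|D^2f_r|$, and it turns by $2\pi$ around a closed level curve. So $p\gtrsim1$ at all regular values between $\min f_r$ and $3$. The set $\{f_r<3\}$ has area greater than $\pi$, and $m=1$ on it.

It follows that on $(0,\pi)$ the increasing rearrangement of $f_r$ has a slope of bounded size and variation. These rearrangements converge uniformly on $(0,\pi)$ to minus the decreasing rearrangement of $g$. The latter vanishes beyond $\pi$.
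\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:frac}]
The lower bound in (b) is Theorem \ref{thm:plane}(b). For (a) we use the following known fact. Let $P$ and $R$ be polynomials of bounded degree, with $P$ nonconstant, and let $Q$ be a cube. Then the derivative of $\delta\mapsto\int_Q1\{P\le\delta\}\max(R,0)\,dx$ is continuous and monotone on each of a bounded number of intervals that cover all but finitely many points. The bound depends only on the degrees and on $d$.

Indeed, this integral is the volume of a member of a semialgebraic family. By Comte, Lion and Rolin (2000), it is a polynomial in globally subanalytic functions of the parameters and their logarithms. It is therefore definable in $\RR_{\mathrm{an},\exp}$, which is o-minimal (van den Dries and Miller, 1994). The fact follows from the monotonicity theorem and uniform finiteness.

On a grid of mesh $r$, combine the Taylor polynomials of $\Delta$ at the vertices by means of multilinear hat functions. The result $f_r$ is uniformly Lipschitz, is a polynomial of bounded degree on each cube, and satisfies $|f_r-\Delta|\lesssim r^k$. After adding a tiny linear function, no piece is constant. Approximate $m$ in the same way, take the positive part, and normalize. This gives a density $m_r$ with $|m_r-m|\lesssim r^k$, supported in $O(r^{-d})$ cubes.

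Sort $f_r$ with respect to $m_r$. The change of measure shifts percentiles by $O(r^k)$, so by Lemma \ref{lem:lip} the result is within $O(r^k)$ of $\Delta^*$ on each $\UU$. Its density is a sum $p=\sum_Qp_Q$ over cubes. By the fact above, each $1/(1+p_Q)$ has variation $O(1)$. Changing one summand at a time shows that, for nonnegative numbers,
\[
\Big|\frac1{1+\sum a_Q}-\frac1{1+\sum b_Q}\Big|\le\sum_Q\Big|\frac1{1+a_Q}-\frac1{1+b_Q}\Big| .
\]
By \eqref{eq:recip}, the slope of the sorted $f_r$ has variation $O(r^{-d})$. Hence $\omega_\UU(\Delta,h)\lesssim r^k+h^2r^{-d}$. Take $r=h^{2/(k+d)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bias}]
The variable $\widehat\Delta^*(u)$ has the law of $\Delta^*(U_u)$, where $U_u$ is the $\lceil nu\rceil$th order statistic of a uniform sample. We have $|\Ep U_u-u|\lesssim1/n$ and $\mathrm P(|U_u-u|>t)\le2e^{-2nt^2}$.

Suppose that the slope has locally bounded variation. Up to an exponentially small error on $\UU$, we may replace $\Delta^*$ by its product $g$ with a smooth cutoff supported in $(0,1)$. Taylor's formula gives
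\[
\Ep g(U_u)-g(u)=g'(u)(\Ep U_u-u)+\int K(u,v)\,dg'(v),
\]
where $K=\Ep(U_u-v)_+$ for $v>u$ and $K=\Ep(v-U_u)_+$ otherwise. The tail bound yields $\int K(u,v)\,du\lesssim1/n$. So $B_n(\UU)=O(1/n)$.

Conversely, let $\varphi$ be smooth and supported inside $\UU$. The beta density of $U_u$ gives
\[
\int\varphi\,(\Ep\widehat\Delta^*-\Delta^*)\,du=\int_0^1\Delta^*(v)\Big\{\Ep\varphi\Big(\frac{S_v+W}n\Big)-\varphi(v)\Big\}dv,
\]
where $S_v$ is binomial with parameters $(n-1,v)$ and $W$ is an independent standard uniform variable. By Taylor's formula, $n$ times the braces converges uniformly to $\frac12\{v(1-v)\varphi'\}'$. If $nB_n(\UU)$ is bounded, it follows that $|\int\Delta^*\{v(1-v)\varphi'\}'|\lesssim\|\varphi\|_\infty$. So $v(1-v)(\Delta^*)'$ has bounded variation inside $\UU$, and $V_\UU(\Delta)<\infty$. The remaining claims follow from Theorems \ref{thm:plane} and \ref{thm:sharp}.
\end{proof}

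\section{Proofs of the Negative Results}\label{app:neg}

We prove Theorem \ref{thm:sharp} and the upper bounds in Theorem \ref{thm:frac} by one construction.

\begin{lemma}[Many spikes]\label{lem:spikes}
Let $[\delta_i,\delta_i+\eps]$, $1\le i\le N$, be disjoint intervals whose percentile ranges under $f(X)$ lie in $\UU$. Suppose that each has probability at most $t$. Suppose also that each $[\delta_i,\delta_i+\eps']$ has probability at least $2h$, where $0\le\eps'\le\eps$ and
\begin{equation}\label{eq:spike}
\eps'/h\le\eps/(8t).
\end{equation}
Then $\omega_\UU(f,h)\ge h^2N\eps/(8t)$.
\end{lemma}

\begin{proof}
Fix $i$, and let $u_-=\mu(f<\delta_i)$ and $u_+=\mu(f\le\delta_i+\eps)$. For $u\in(u_-,u_-+h)$, let $J$ be the least integer with $u+Jh>u_+$. Since $2h\le t$, we have $J\le2t/h$ and $\eps'\le\eps/2$. Consider the increments of $f^*$ along $u,u+h,\dots,u+Jh$. The first is at most $\eps'$. Their sum is at least $\eps/2$, so one of them is at least $\eps h/(4t)$. The absolute second differences centered at $u+h,\dots,u+(J-1)h$ therefore sum to at least $\eps h/(8t)$. These centers lie in $(u_-,u_+]$. Integrate over $u$ and sum over $i$.
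\end{proof}

\subsection{Reduction to a Small Perturbation}
Fix a ball $B$ with center $x_0$ and closure in $\XX$. Fix a smooth compactly supported $\Delta_0$ that satisfies {\sf S}.2, vanishes on $B$, and gives positive probability to $\{\Delta_0<-1\}$ and to $\{\Delta_0>1\}$. Let $\UU=[\mu(\Delta_0<-1),\mu(\Delta_0\le1)]$.

The function space in question is $\HH^k$, $C^\infty$ or $\bigcap_{q<\infty}W^{4,q}$. Let $\mathbb F$ be the closure of $C_c^\infty(B\setminus\{x_0\})$ in it. By \eqref{eq:facts}, the set of $\psi\in\mathbb F$ with $\omega_\UU(\Delta_0+\psi,h)\le jh^s$ for all $h<1/j$ is closed, for each large integer $j$. By Baire's theorem, it is enough to establish the following property.

\begin{quote}
Given $\psi\in C_c^\infty(B\setminus\{x_0\})$ with $|\psi|<1$, every neighborhood of $\Delta_0+\psi$ in $\Delta_0+\mathbb F$ contains functions $f_n$ with $\omega_\UU(f_n,h_n)/h_n^s\to\infty$ for some $h_n\to0$.
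\end{quote}

Some $\Delta\in\Delta_0+\mathbb F$ then has $\omega_\UU(\Delta,h)\ne O(h^s)$. For $s=2$, its slope has infinite variation on a slightly larger interval, by \eqref{eq:facts}. Every neighborhood contains a ball of a single norm, either $\HH^k$ or $W^{4,q}$, and we fix that norm. Below, constants may depend on everything except $n$.

\subsection{The Construction}
Split the coordinates as $(x,z)\in\RR^{d-l}\times\RR^l$. Let $Q(x)$ be a polynomial, specified below, whose only critical point is the origin. The function $\Delta_0+\psi$ vanishes on a small ball in $B\setminus\{x_0\}$. Make a small smooth perturbation there, and rescale the coordinates and the values. This gives a smooth function $\Delta_1$ equal to $Q(x)$ on $\{|x|\le3,\ |z|\le5\}$, where the density is $\asymp1$.

\head{The staircase.} Fix $0<\beta<1/2$ and $0<\gamma<2^{-l}$. Take a cube centered at the origin inside $\{|z|\le1\}$. Place $2^l$ disjoint closed copies of it, scaled by $\beta$, in its interior, and iterate. Let $\zeta$ be smooth, supported inside the first cube, and equal to $i$ on its $i$th child, $0\le i<2^l$. With $z_J$ the center of the cube $J$, put
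\begin{equation}\label{eq:stair}
G_n(x,z)=\sum_{j<n}\gamma^j\,\theta(x)\sum_{J\text{ of generation }j}\zeta\big((z-z_J)/\beta^j\big).
\end{equation}
The $G_n$ are bounded in $\HH^k$ if $\gamma<\beta^k$. On the $N=2^{ln}$ cubes of generation $n$, which have volume $\asymp\beta^{ln}$, the function $G_n(0,\cdot)$ takes the constant values $\sum_{j<n}i_j\gamma^j$. Two such values whose digits first differ at place $j$ are $\gtrsim\gamma^j$ apart.

\head{The perturbation.} For small $\kappa,\kappa'>0$, let
\[
f_n=\Delta_1+\kappa\,\theta(x)\theta(z)+\kappa'G_n+(Q_n-Q)\,\theta(x)\theta(z/2).
\]
Here $Q_n=Q$, except in Case 4, where $Q_n\to Q$. For large $n$, $f_n$ lies in the given neighborhood. Let $\delta_1,\dots,\delta_N$ be the levels $\kappa+\kappa'\sum i_j\gamma^j$. Choose $\eps\asymp\gamma^n$ so that the intervals $I_i=[\delta_i,\delta_i+\eps]$ are disjoint.

\head{The mass of the intervals.} Suppose that $l<d$. In the cases with $l<d$ below, the $f_n$ are bounded in $C^2$. Call $\{|x|\le1,\ |z|\le2\}$ the \emph{core}. By Sard's theorem, we can take $\kappa$ to be a regular value of $\Delta_1$. We also take it so small that $\Delta_1+\kappa\theta(x)\theta(z)$ has no critical point in $\{1\le|x|\le2,\ |z|\le2\}$. For small $\kappa'$ and large $n$, it follows that $|\nabla f_n|\gtrsim1$ outside the core at all levels in a fixed interval around $\kappa$ that contains the $I_i$. So the complement of the core contributes $O(\eps)$ to each $I_i$.

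Suppose that in the core, for each $z$, the image of $dx$ under $f_n(\cdot,z)$ has density
\begin{equation}\label{eq:dens}
\lesssim1+A_n|v-v(z)|^{a-1},\qquad\text{where }0<a<1\text{ and }2^l\gamma^{1-a}<1 .
\end{equation}
At most $O(2^{l(n-j)})$ of the levels $\delta_i$ lie within $\gamma^j$ of any $v$. Hence
\[
\sum_i(|\delta_i-v|+\eps)^{a-1}\lesssim\sum_{j\le n}2^{l(n-j)}\gamma^{j(a-1)}\lesssim\eps^{a-1}.
\]
The total mass of the $I_i$ is therefore $\lesssim N\eps+A_n\eps^a$. So at least half of them have mass at most
\begin{equation}\label{eq:mass}
t\asymp\eps+A_n\eps^a/N .
\end{equation}
We apply Lemma \ref{lem:spikes} to this half.

\subsection{The Four Cases}\leavevmode

\head{Case 1: $s(k,d)\le k/d$.} Take $l=d$, so that there is no variable $x$ and $Q=0$. Take $\gamma<\beta^k$. At least half of the disjoint $I_i$ have mass at most $t=2/N$. Each $\delta_i$ is an atom, so we may take $\eps'=0$ and $h\asymp\beta^{dn}$. Then
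\[
\omega_\UU(f_n,h)/h^s\gtrsim\big(\beta^{d(2-s)}4^d\gamma\big)^n .
\]
As $\beta\to1/2$ and $\gamma\to2^{-k}$, the base tends to $2^{ds-k}$, which exceeds one if $s>k/d$. This completes Theorem \ref{thm:frac}(a) and (b).

\head{Case 2: $d\ge3$ and $C^\infty$.} We may assume that the fixed norm is $\HH^k$ with $k>d$. Take $l=d-2$, $Q=x_1x_2$ and $\gamma<\beta^k$. On the unit disc, $Q$ has density $\asymp\log(1/|v|)$ near $v=0$, and bounded density elsewhere. Each $I_i$ therefore has mass at most $t\asymp n\eps$. Each $[\delta_i,\delta_i+\eps']$ has mass at least $2h$, with $h\asymp\beta^{ln}\eps'\log(1/\eps')$. Condition \eqref{eq:spike} holds once $\eps'$ is small enough. Hence $\omega_\UU(f_n,h)/h^2\gtrsim N/n\to\infty$. This proves Theorem \ref{thm:sharp}(b).

\head{Case 3: $d=2,3,4$.} Take $l=1$ and, respectively,
\[
Q=x_1^2,\quad x_1^2+x_2^3,\quad x_1^2+x_2^3+x_3^7;\qquad a=\tfrac12,\quad\tfrac56,\quad\tfrac{41}{42}.
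\]
The dilations that multiply $Q$ by $\lambda$ multiply volumes by $\lambda^a$. So $\{0\le Q\le\eps'\}$ has volume $\gtrsim(\eps')^a$ near the origin. The $j$th dyadic shell of these dilations contributes a density $\lesssim2^{j(1-a)}$, supported in $|v|\lesssim2^{-j}$. On the unit ball, $Q$ therefore has density $\lesssim|v|^{a-1}$.

We choose $\gamma$ with $1/4<\gamma^{1-a}<1/2$. The lower bound reads $\gamma>2^{-12}$ for $d=3$ and $\gamma>2^{-84}$ for $d=4$. For $\beta$ near $1/2$, it is compatible with $\gamma<\beta^k$ when $k<12$ and $k<84$, respectively.

For $d=2$ the lower bound reads $\gamma>1/16$. Here we replace $\theta(x)$ in the $j$th term of \eqref{eq:stair} by $\theta(x/\beta^j)$. That term then has $W^{4,q}$ norm
\[
\lesssim\big(\gamma\beta^{-4}(2\beta^2)^{1/q}\big)^j .
\]
At $\beta=1/2$ and $\gamma=1/16$ the base is $2^{-1/q}<1$. So the $G_n$ are bounded in $W^{4,q}$ and in $C^2$ for some $\beta<1/2$ and $\gamma>1/16$ near these values. In the core, $f_n$ is even in $x$, and $1\le\partial_x^2f_n\le3$ for small $\kappa'$. The two bounds found for $Q$ thus hold for $f_n(x,z)-f_n(0,z)$.

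In all three dimensions, \eqref{eq:dens} holds with $A_n=1$. Since $N\eps^{1-a}\lesssim1$, \eqref{eq:mass} gives $t\asymp\eps^a/N$. We may take $h\asymp\beta^n(\eps')^a$. Condition \eqref{eq:spike} holds for $\eps'=c(2\beta)^{n/(1-a)}\eps$ with $c$ small. Hence
\[
\omega_\UU(f_n,h)/h^2\gtrsim N^2\eps^{1-a}\asymp(4\gamma^{1-a})^n .
\]
This grows exponentially, while $h$ decays only exponentially. So $\omega_\UU(f_n,h)/h^s\to\infty$ for $s=2$, and also for some $s<2$ that depends only on $a$, $\beta$ and $\gamma$. This proves Theorem \ref{thm:sharp}(a) and Theorem \ref{thm:frac}(c).

\head{Case 4: $d\ge5$.} Take $l=d-4$ and $\gamma<\beta^k$. Since $k\ge2d$, we have $2^l\gamma^{1/2}<1$. On $\RR^4$, let
\[
Q=|x|^4,\qquad Q_n=(|x|^2-A_n)^2,\qquad A_n=N\sqrt\eps\to0 .
\]
In the variable $\sigma=|x|^2$, volume is $\pi^2\sigma\,d\sigma$. Thus $Q_n$ has density $\lesssim1+A_nv^{-1/2}$, and $\{Q_n\le\eps'\}$ has volume $\gtrsim A_n\sqrt{\eps'}$. By \eqref{eq:mass} with $a=1/2$, we have $t\asymp\eps$. We may take $h\asymp(2\beta)^{ln}\sqrt{\eps\eps'}$. Condition \eqref{eq:spike} holds for $\eps'=c(2\beta)^{2ln}\eps$ with $c$ small. Hence
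\[
\omega_\UU(f_n,h)/h^s\gtrsim Nh^{2-s}\asymp\big[2^l\{(2\beta)^{2l}\gamma\}^{2-s}\big]^n .
\]
As $\beta\to1/2$ and $\gamma\to2^{-k}$, the base tends to $2^{l-k(2-s)}$, which exceeds one if $s>2-l/k$. This proves Theorem \ref{thm:frac}(d). \qed

\end{document}
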